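# A Short Proof That the PSGD Preconditioner Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Pooladzandi and Li (2024) for preconditioned stochastic gradient descent (PSGD). The theorem says that, for an invertible Hessian $H$ and a small enough step size, the preconditioner factor $Q$ converges to $\pm|H|^{-1/2}$. Our proof computes one first derivative and sums one inequality. It needs no Hessian formula, Kronecker products or quotient by rotations. It covers the additive and the Lie group updates together, from every invertible starting point. A few more lines of algebra give global linear rates. We also determine for which updates the step size can be chosen independently of the starting point.

## 1 Introduction

PSGD (Li, 2015) multiplies the stochastic gradient by a preconditioner $P=Q^TQ$ and learns the factor $Q$ by a second gradient descent. The main theoretical result of Pooladzandi and Li (2024), the proposition in their Section 3.1, states that this inner descent recovers the inverse absolute Hessian.

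Existing arguments for PSGD study the second derivative of the fitting criterion. This derivative is degenerate at the optimum, because rotating $Q$ leaves $P$ unchanged. One therefore has to expand the criterion to second order, remove the rotations, and prove positivity of what remains. All three tasks can be avoided.

**Contributions.** The proof rests on one observation:

*The fitting criterion bounds both $Q$ and $Q^{-1}$, and its gradient is $2Q$ times the error $H^2-P^{-2}$.*

Descent drives the gradient to zero, so it drives the error to zero.

**A Three-Step Proof:** Proposition 3.1 is the convergence theorem for an arbitrary invertible starting point. Its entire proof is Appendix A.1, which uses only the definitions and identities in Sections 2.1–2.3. The remaining results are supplements.

**Global Linear Rates:** Corollary 3.2 gives an explicit rate, valid from the first iteration. It also shows that $Q$ converges when the square root step is omitted.

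**The Meaning of "Small Enough":** Section 4 shows that the step size must depend on the starting point for the Lie group updates, and need not for the additive update.

## 2 Related work & background on PSGD

### 2.1 Notations

Matrices are real and $n\times n$. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, with Frobenius norm $\|\cdot\|$ and spectral norm $\|\cdot\|_2$. Powers of positive definite matrices are principal powers. The matrix $H$ is fixed, symmetric and invertible, and may be indefinite. We set
$$|H|=(H^2)^{1/2},\qquad a=\lambda_{\min}(|H|)>0 .$$
A subscript $t$ means evaluation at the iterate $Q_t$.

### 2.2 The Fitting Criterion and Its Gradient

Let $v\sim\mathcal N(0,I)$, and let $h=H_0v+\varepsilon$ be a Hessian-vector product whose noise $\varepsilon$ is independent of $v$. The criterion of Li (2015) is $E[h^TPh+v^TP^{-1}v]$. With $H^2=H_0^2+E[\varepsilon\varepsilon^T]$ and $P=Q^TQ$, it equals
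$$c(Q)=\operatorname{tr}(PH^2+P^{-1})=\|QH\|^2+\|Q^{-1}\|^2. \tag{1}$$
This function is smooth on $GL(n,\mathbb R)$. Its differential is $dc=\operatorname{tr}[(H^2-P^{-2})\,dP]$, where $dP=Q^TdQ+dQ^TQ$. Hence
$$\nabla c(Q)=2G,\qquad G=QD,\qquad D=H^2-P^{-2}. \tag{2}$$
The matrix $G=QH^2-Q^{-T}P^{-1}$ is what Pooladzandi and Li denote by $\partial c/\partial Q$. The factor $2$ only rescales the step size. As in their theorem, the updates use the gradient of the expected criterion (1).

### 2.3 Updates on the Lie Group

Each rule below moves $Q$ against a gradient $N$, with step size $\mu>0$.

| Rule | Gradient $N$ | Step $dQ$ |
|---|---|---|
| (i) additive | $G=QD$ | $-\mu N$ |
| (ii) right multiplicative | $Q^TG=Q^TQD$ | $-\mu QN$ |
| (iii) left multiplicative | $GQ^T=QDQ^T$ | $-\mu NQ$ |

Rules (i) and (ii) are the two alternatives in the original theorem, where (ii) is written $dQ=Q\mathcal E$ with $\mathcal E=-\mu Q^TG$. Rule (iii) is the form analyzed by Li (2024), and the proof covers it at no extra cost. In every row,
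$$\langle G,dQ\rangle=-\mu\|N\|^2. \tag{3}$$

The iteration is
$$Q_t'=Q_t+dQ_t,\qquad Q_{t+1}=\pm\big[(Q_t')^TQ_t'\big]^{1/2}, \tag{4}$$
where the sign fixes the branch of the square root once and for all. The argument applies to any choice of $Q_{t+1}$ with
$$Q_{t+1}^TQ_{t+1}=(Q_t')^TQ_t'. \tag{5}$$
This includes (4) and the plain update $Q_{t+1}=Q_t'$.

### 2.4 Earlier Convergence Arguments

Pooladzandi and Li (2024, Appendix A.1) derive the stationarity equation $P^{-2}=H^2$ and write the Hessian of $c$ as a sum of Kronecker products. They then restrict to symmetric perturbations and check positivity at the stationary points. This is a local argument, which does not show that iterates from a distant start remain invertible or approach those points.

Li (2024, Proposition 5) bounds the second-order term of $c$ from below on the quotient of $GL(n,\mathbb R)$ by rotations, in the coordinates of rule (iii). He notes that convexity generally fails in the coordinates of rule (ii). He also reports linear convergence for a related descent on positive definite matrices. Jain et al. (2015) and Sra (2015) prove global convergence of other first-order iterations for matrix square roots.

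Our tools are classical. Summing a descent inequality on a compact sublevel set is the textbook analysis of gradient methods (Bertsekas, 1999). Compact sublevel sets were used for continuous-time gradient flows of costs like (1) in the theory of balanced realizations (Perkins et al., 1990; Helmke and Moore, 1994). That work is the closest precedent we know for our approach. Deriving a linear rate from gradient domination is due to Polyak (1963). Our domination bound for rule (iii) is a variant of inequalities of Tu et al. (2016, Lemma 5.4) and Ge et al. (2017). The contribution here is to combine these tools with the factorizations (2) and (10), which make the second-order analysis unnecessary.

## 3 Properties and Convergence of PSGD

**Proposition 3.1.** *Let $H$ be symmetric and invertible, and let $Q_0$ be invertible. There is $\mu_0>0$, depending only on $H$ and $c(Q_0)$, such that the following holds for every $0<\mu\le\mu_0$ and each of the rules (i)–(iii). All iterates of (5) are invertible, they satisfy*
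$$c(Q_{t+1})\le c(Q_t)-\mu\|N_t\|^2, \tag{6}$$
*and $P_t\to|H|^{-1}$. In particular, the iterates of (4) converge to $\pm|H|^{-1/2}$, with the sign chosen in (4).*

The proof is in Appendix A.1. The starting point need not be symmetric, commute with $H$, or lie near the solution.

**Corollary 3.2.** *In the setting of Proposition 3.1, let $f(Q)=c(Q)-2\operatorname{tr}|H|$. Put $\gamma=a^2$, $4a$ and $2a$ for rules (i), (ii) and (iii), respectively. Then*
$$0\le f(Q_t)\le e^{-\mu\gamma t}f(Q_0).$$
*Under (4), $\big\|Q_t\mp|H|^{-1/2}\big\|^2\le f(Q_t)/a^2$ for $t\ge1$. Under the plain update, $Q_t$ converges linearly to a matrix $Q_\infty$ with $Q_\infty^TQ_\infty=|H|^{-1}$.*

Thus the rotation ambiguity affects which factor the plain update reaches, but does not prevent convergence.

Pooladzandi and Li also deduce linear convergence of the model parameters, using exact gradients and the limiting preconditioner. We record this consequence with its hypotheses made explicit.

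**Corollary 3.3.** *Let $\mathcal L\in C^2(\mathbb R^n)$ have a local minimizer $\theta^*$. Suppose that every eigenvalue $\lambda$ of its Hessian, at every point, satisfies $0<l\le|\lambda|\le u$. For $0<\eta\le l/u$, the iterates*
$$\theta_{k+1}=\theta_k-\eta\,|\nabla^2\mathcal L(\theta_k)|^{-1}\nabla\mathcal L(\theta_k)$$
*satisfy*
$$\tfrac l2\|\theta_k-\theta^*\|^2\le\mathcal L(\theta_k)-\mathcal L(\theta^*)\le(1-\eta l/u)^k\,[\mathcal L(\theta_0)-\mathcal L(\theta^*)].$$

The two corollaries are proved in Appendices A.2 and A.3.

## 4 Practical Considerations

The original theorem asks for a small enough step size without saying whether the threshold may depend on $Q_0$. The next two claims settle the stronger reading, in which it may not.

**Claim 4.1.** *For rules (ii) and (iii), no $\mu>0$ gives convergence from every invertible $Q_0$, even when $n=1$ and $H=1$.*

**Claim 4.2.** *For rule (i), let $0<\mu\le 1/(20\|H\|_2^2)$. Then the conclusions of Proposition 3.1 hold for every invertible $Q_0$, with (6) valid for $t\ge1$.*

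Both are proved in Appendix B. Claim 4.1 is consistent with the practice of normalizing multiplicative steps in PSGD implementations.

## 5 Conclusion

The PSGD preconditioner converges because its fitting criterion keeps $Q$ and $Q^{-1}$ bounded, and a small gradient then means a small error. The square root step leaves the criterion unchanged and needs no separate analysis. Like the original theorem, our results on the preconditioner concern a fixed $H$, the expected criterion and an unrestricted factor $Q$. They make no assertion about sampled preconditioner updates or sparse subgroups.

## A On the Convergence of PSGD

### A.1 The preconditioner converges to $|H|^{-1}$

**Proposition 3.1 (restated).** *For every invertible $Q_0$ and all small enough $\mu>0$, the iterates stay invertible, (6) holds, and $P_t\to|H|^{-1}$. Under (4), $Q_t\to\pm|H|^{-1/2}$.*

*Proof.* **Step 1: the criterion bounds $Q$ and $Q^{-1}$.** Let
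$$K=\{Q\in GL(n,\mathbb R):c(Q)\le c(Q_0)\}.$$
By (1) and the invertibility of $H$, there is $b\ge1$ with $\|Q\|_2\le b$ and $\|Q^{-1}\|_2\le b$ on $K$. Limits of points of $K$ are therefore invertible, and they lie in $K$ by continuity of $c$. So $K$ is compact. On $K$, each row of the table in Section 2.3 gives
$$\|dQ\|\le\mu b\|N\|,\qquad \|D\|\le b^2\|N\|. \tag{7}$$

**Step 2: small steps decrease the criterion.** For some $\delta>0$, the closed $\delta$-neighborhood of $K$ is a compact subset of the open set $GL(n,\mathbb R)$. Since $c$ is smooth there, Taylor's theorem gives $C>0$ such that
$$c(Q+\Delta)\le c(Q)+2\langle G,\Delta\rangle+C\|\Delta\|^2\qquad(Q\in K,\ \|\Delta\|\le\delta). \tag{8}$$
Choose $\mu_0>0$ with $\mu_0\,b\max_K\|N\|\le\delta$ and $\mu_0Cb^2\le1$.

Suppose that $0<\mu\le\mu_0$ and $Q_t\in K$. Then $\|dQ_t\|\le\delta$, so $Q_t'$ is invertible, and by (5) so is $Q_{t+1}$. The criterion depends only on $Q^TQ$, so (3), (7) and (8) give
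$$c(Q_{t+1})=c(Q_t')\le c(Q_t)-2\mu\|N_t\|^2+C\mu^2b^2\|N_t\|^2\le c(Q_t)-\mu\|N_t\|^2 .$$
Thus $Q_{t+1}\in K$. By induction, all iterates lie in $K$ and satisfy (6).

**Step 3: the gradient bounds the error.** Summing (6) and using $c\ge0$ gives $\mu\sum_t\|N_t\|^2\le c(Q_0)$. Hence $N_t\to0$, and by (7),
$$\|H^2-P_t^{-2}\|\le b^2\|N_t\|\longrightarrow0. \tag{9}$$
Matrix powers are continuous on positive definite matrices, so $P_t\to(H^2)^{-1/2}=|H|^{-1}$. Under (4) we have $Q_t=\pm P_t^{1/2}$ for $t\ge1$, so $Q_t\to\pm|H|^{-1/2}$. $\square$

### A.2 Linear Convergence of the Preconditioner

*Proof of Corollary 3.2.* Put $A=|H|$ and $R=QA-Q^{-T}$. Then
$$f(Q)=\|R\|^2,\qquad G=RA+Q^{-T}Q^{-1}R. \tag{10}$$
The first identity follows from $\|QA\|=\|QH\|$ and $\langle QA,Q^{-T}\rangle=\operatorname{tr}A$. In the second, the terms $\mp Q^{-T}A$ cancel on expanding.

We show that $\|N\|^2\ge\gamma f(Q)$ for every invertible $Q$. Each case uses $\langle RA,R\rangle\ge a\|R\|^2$.

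*Rule (i).* By (10) and the Cauchy–Schwarz inequality,
$$\|N\|\,\|R\|\ge\langle G,R\rangle=\langle RA,R\rangle+\|Q^{-1}R\|^2\ge a\|R\|^2 .$$

*Rule (ii).* Here $N=Q^TRA+Q^{-1}R$. Since $\|X+Y\|^2\ge4\langle X,Y\rangle$,
$$\|N\|^2\ge4\langle Q^TRA,Q^{-1}R\rangle=4\langle RA,R\rangle\ge4a\|R\|^2 .$$

*Rule (iii).* Put $U=QA$ and $V=Q^{-T}$. Then $N=UU^T-VV^T$, $U^TV=A$, and $U^TU+V^TV=R^TR+2A$. Therefore
$$\begin{aligned}\|N\|^2&=\|U^TU\|^2+\|V^TV\|^2-2\|A\|^2\\&\ge\tfrac12\|R^TR+2A\|^2-2\|A\|^2\ge2\langle RA,R\rangle\ge2a\|R\|^2 .\end{aligned}$$

Now (6) gives $f(Q_{t+1})\le(1-\mu\gamma)f(Q_t)\le e^{-\mu\gamma}f(Q_t)$, which proves the rate.

For the distance bound we may assume $Q\succ0$, since $f(-Q)=f(Q)$. With $Z=Q-A^{-1/2}$, we have
$$RA^{-1}=Z+Q^{-1}ZA^{-1/2}.$$
The inner product of the last term with $Z$ is $\|Q^{-1/2}ZA^{-1/4}\|^2\ge0$. Hence $\|Z\|^2\le\langle RA^{-1},Z\rangle$, and $\|Z\|\le\|R\|/a$.

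Finally, (6) and $f\ge0$ give $\mu\|N_t\|^2\le f(Q_t)$. By (7), $\|dQ_t\|\le b\sqrt{\mu f(Q_t)}$, and this bound decays geometrically. So the plain update converges linearly, and Proposition 3.1 identifies $Q_\infty^TQ_\infty$. $\square$

### A.3 Linear Convergence of the Parameters

*Proof of Corollary 3.3.* The smallest eigenvalue of $\nabla^2\mathcal L$ is continuous, never zero, and nonnegative at $\theta^*$. It is therefore positive everywhere, so $lI\preceq\nabla^2\mathcal L\preceq uI$.

The rest is the standard argument for strongly convex functions (Boyd and Vandenberghe, 2004, Chapter 9). Write $g=\nabla\mathcal L(\theta)$ and $P=|\nabla^2\mathcal L(\theta)|^{-1}$, so that $u^{-1}I\preceq P\preceq l^{-1}I$. For $\eta\le l/u$, Taylor's theorem gives
$$\mathcal L(\theta-\eta Pg)\le\mathcal L(\theta)-\eta\Big(1-\frac{\eta u}{2l}\Big)g^TPg\le\mathcal L(\theta)-\frac{\eta}{2u}\|g\|^2 .$$
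The lower Taylor bounds at $\theta^*$ and at $\theta$ give
$$\tfrac l2\|\theta-\theta^*\|^2\le\mathcal L(\theta)-\mathcal L(\theta^*)\le\tfrac1{2l}\|g\|^2 .$$
Combining the two displays and iterating proves the corollary. $\square$

## B On the Choice of Step Size

*Proof of Claim 4.1.* For $n=1$ and $H=1$, both rules give
$$|q_{t+1}|=|q_t|\,\big|1-\mu(q_t^2-q_t^{-2})\big| .$$
Given $\mu>0$, choose $q_0$ with $\mu(q_0^2-q_0^{-2})\ge3$. By induction, $|q_{t+1}|\ge2|q_t|$ for all $t$. $\square$

*Proof of Claim 4.2.* Put $\beta=19/20$, $X=P^{-1}$ and $T=I-\mu D$, so that $Q'=QT$. The bound on $\mu$ gives $T\succeq\beta I+\mu X^2$. Hence $T\succeq\beta I$ and $T\succeq2\sqrt{\beta\mu}\,X$. In particular, every iterate is invertible, and
$$X_{t+1}=T_t^{-1}X_tT_t^{-1}\preceq\frac{T_t^{-1}}{2\sqrt{\beta\mu}}\preceq\frac{I}{2\beta\sqrt{\beta\mu}} .$$
So $\mu\|X_t\|_2^2\le1/(4\beta^3)$ for all $t\ge1$, whatever $Q_0$ is.

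Since $T$ and $D$ commute, multiplication by $T^2$ verifies the identity
$$T^{-2}=I+2\mu D+\mu^2D(2T^{-1}+T^{-2})D .$$
Substitute it into $c(Q')=\operatorname{tr}(TPTH^2)+\operatorname{tr}(XT^{-2})$. Using $\operatorname{tr}[D(PH^2-X)]=\operatorname{tr}(DPD)=\|G\|^2$, we obtain
$$c(Q')=c(Q)-2\mu\|G\|^2+\mu^2\|GH\|^2+\mu^2\operatorname{tr}\big[(2T^{-1}+T^{-2})DXD\big].$$
Because $X\preceq\|X\|_2^2P$, we have $\operatorname{tr}(DXD)\le\|X\|_2^2\|G\|^2$. Thus, for $t\ge1$,
$$c(Q_{t+1})\le c(Q_t)-\mu\Big(2-\frac1{20}-\frac{2\beta+1}{4\beta^5}\Big)\|G_t\|^2\le c(Q_t)-\mu\|G_t\|^2,$$
since $(2\beta+1)/(4\beta^5)<0.94$. This is (6) for $t\ge1$. Steps 1 and 3 of Appendix A.1, started at $Q_1$, give the convergence. $\square$
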